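# The Price of Weak Noise in Guessing with a Few Bits of Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a guesser lose when her helper's observation is slightly noisy? Alice guesses a uniform binary vector after receiving $k$ bits from Bob, who sees the vector through a memoryless channel with bit error probability $\delta$. For fixed $k$ and a fixed moment order $s>0$, we show that the guessing efficiency of Weinberger and Shayevitz exceeds its noiseless value $2^{-sk}$ by
$$\Theta\!\left(\delta\,\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)$$
as $\delta\to0$, uniformly over all binary-input channels. Earlier bounds placed this excess between $0$ and $O(\delta)$. For one bit of help over a binary symmetric channel with $0<\delta<1/2$, we also show that the Dictator function is never optimal, and that Majority has the optimal decay exponent as $s\to\infty$. For one bit of help over an erasure channel with erasure probability $0<\epsilon<1$, we settle the Greedy Dictator conjecture: this function is optimal for all moments if and only if $\epsilon=1/2$, where the efficiency is exactly $2/(s+2)$.

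## I. Introduction

In the guessing problem, Alice names possible values of a discrete random variable $X$ one at a time until she hits the correct one. She does best by starting from the most likely value and working downward. The $s$th moment of her number of guesses under this strategy is the *guessing moment* $G_s(X)$. If she first observes a random variable $U$, she sorts by posterior probability instead, and the resulting moment is $G_s(X\mid U)$. Massey [1] related the average number of guesses to Shannon entropy, and Arıkan [2] related general moments to Rényi entropy.

Weinberger and Shayevitz [3] asked what Alice can gain from a very short message. A helper, Bob, observes a noisy version $Y^n$ of a uniform binary vector $X^n$ and sends her $k$ bits $f(Y^n)$. The *guessing efficiency* is the smallest value of $G_s(X^n\mid f(Y^n))/G_s(X^n)$ in the limit of large $n$. Without noise it equals $2^{-sk}$.

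For $k=1$ and a binary symmetric channel (BSC) with crossover probability $\delta$, denote the efficiency by $\gamma_s(\delta)$. In [3] it is bounded from above using the Dictator and Majority functions, and from below using maximum entropy and Fourier analysis. The journal version [4] extends the Dictator and entropy bounds to general $k$. These bounds leave the effect of weak noise undetermined. For example, when $s=1$ and $\delta\to0$, the entropy bound tends to $1/e$ and the Fourier bound becomes negative. All that remains is
$$\tfrac12\le\gamma_1(\delta)\le\tfrac12+\delta .$$

Our main result, stated in Section II, shows that neither side has the right order. For fixed $s$ and $k$, the excess over $2^{-sk}$ has order $\delta\log\log(1/\delta)/\log(1/\delta)$. This holds for every binary-input channel, with $\delta$ its bit error probability. The constants in our two bounds do not match, and the exact efficiency of the BSC remains open.

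Section III proves the upper bound, using an AND of threshold functions on blocks of geometrically growing sizes. It also shows that the one-bit Dictator bound is strict for all $s>0$ and $0<\delta<1/2$. Section IV proves the matching lower bound by an isoperimetric argument. It also finds the exponent of the polynomial decay of $\gamma_s(\delta)$ as $s\to\infty$, a regime in which the better lower bound of [3] is exponentially small. Section V passes to general channels and then treats the binary erasure channel (BEC). It was conjectured in [3] that sending the first unerased bit is optimal at every erasure probability and every moment order. We prove this at erasure probability $1/2$ and disprove it at every other erasure probability in $(0,1)$.

*Related Work.* Graczyk and Lapidoth [5] studied a helper who communicates at a positive rate. The one-bit problem resembles that of Courtade and Kumar [6], who conjectured that a Dictator maximizes $I(X^n;f(Y^n))$ for the BSC. Proofs of that conjecture appeared in 2026 [7]–[9]. They improve the entropy bound on $\gamma_s(\delta)$ in the way described in [3, Remark 7], but do not change its limit as $\delta\to0$. Dictators also minimize the mean square root of the sensitivity among balanced functions [10]. Guessing under weak noise depends instead on the minimum of the sensitivities at two independent points, and we show that its mean can be arbitrarily small.

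Our construction is a multiscale discrete version of the Gaussian box, which is the extremal example for the geometric influences of Keller, Mossel and Sen [11]. Our lower bound uses a variant of the Eldan–Gross inequality [12]. Semigroup proofs of that inequality [13] and versions that assign each edge to one of its endpoints [14] are known. We combine these two ideas with an inequality of Falik and Samorodnitsky [15]. The argument for large $s$ follows the use of reverse hypercontractivity for correlation distillation in [16]. Erasure probability $1/2$ also plays a special role in correlation distillation [17].

## II. Problem Statement

Let $X=X^n$ be uniform on $\{-1,1\}^n$, and let $X'$ be an independent copy. Let $Y=Y^n$ be the output of a memoryless channel $W$ with input $X$. The output alphabet $\mathcal Y$ is arbitrary, and $w_1,w_{-1}$ denote the two output densities with respect to a common measure. For $s>0$ and an integer $k\ge1$, the guessing efficiency is
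$$\gamma_{s,k}(W):=\lim_{n\to\infty}\ \inf_{f:\mathcal Y^n\to\{0,1\}^k}\frac{G_s(X^n\mid f(Y^n))}{G_s(X^n)}. \tag{1}$$
We write $\gamma_{s,k}(\delta)$ for the BSC and $\gamma^{\mathrm e}_{s,k}(\epsilon)$ for the BEC, whose erasure symbol we take to be $0$. We omit $k$ when $k=1$.

The *bit error probability* of $W$ is $\delta(W):=\frac12\int\min\{w_1,w_{-1}\}$. It equals $\delta$ for the BSC with $\delta\le1/2$, and $\epsilon/2$ for the BEC. Put
$$\omega(\delta):=\delta\,\frac{\ln\ln(8/\delta)}{\ln(8/\delta)},\qquad 0<\delta\le1 .$$

**Theorem 1.** *For every $s>0$ and $k\ge1$ there are constants $c,C>0$, depending only on $s$ and $k$, such that every binary-input channel $W$ with $\delta=\delta(W)>0$ satisfies*
$$2^{-sk}+c\,\omega(\delta)\le\gamma_{s,k}(W)\le2^{-sk}+C\,\omega(\delta).$$

The proof is completed in Section V. We begin by rewriting (1). For a possibly randomized $f$ and $j\in\{0,1\}^k$, let
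$$p_j(x):=\Pr(f(Y)=j\mid X=x),\qquad N_j(t):=\Pr(p_j(X)>t),$$
and define
$$R_s(f):=\sum_j\int_0^1N_j(t)^{s+1}\,dt,\qquad D_j:=\int_0^1\big(N_j(t)-2^{-k}\big)^2\,dt .$$

**Proposition 2.**

1. *The limit (1) exists and equals the infimum of $R_s(f)$ over all $n$ and $f$. Allowing randomized $f$ does not change it. In particular, degrading the channel cannot decrease it.*
2. *There are $c,C>0$, depending only on $s$ and $k$, such that*
$$c\sum_jD_j\le R_s(f)-2^{-sk}\le C\sum_jD_j .$$
3. *For $k=1$, write $p=p_1$ and $N=N_1$, and let $q$ be the nondecreasing quantile function of $p(X)$. With $F_s(u):=u^{s+1}+(1-u)^{s+1}$,*
$$R_s(f)=\int_0^1F_s(N(t))\,dt=(s+1)\int_0^1\big[q(u)+1-q(1-u)\big](1-u)^s\,du. \tag{2}$$

*Proof:* The proof is given in Appendix A. ∎

By bounded convergence, (2) is continuous under convergence in distribution of $p(X)$.

## III. Upper Bounds on the Guessing Efficiency

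### A. A Multiscale Threshold Function

The *sensitivity* $\sigma(x)$ of a Boolean function at $x$ is the number of coordinates whose flip changes its value. The quantity that we need to make small is
$$\mathbb E\min\{\sigma(X),\sigma(X')\}=\int_0^\infty\Pr(\sigma(X)>u)^2\,du .$$
It equals $1$ for a Dictator. Because the tail probability is squared, it pays to divide the boundary of the function among many scales of sensitivity. Below, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Lemma 3.** *For every sufficiently large $m$ there is a balanced function $h:\{-1,1\}^n\to\{0,1\}$, with $n\le2\cdot16^m$, whose sensitivity satisfies*
$$\int_0^\infty\Pr(\sigma(X)>u)^2\,du=O\!\left(\frac{\ln m}{m}\right).$$

*Proof:* Take $m$ disjoint blocks of sizes $n_j=4^{m+j}$, $1\le j\le m$. Let $Z_j$ be the sum of the coordinates in block $j$, divided by $\sqrt{n_j}$. It lives on a lattice of spacing $2/\sqrt{n_j}$. The Berry–Esseen theorem and the local limit theorem for the binomial distribution give, uniformly in $z$,
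$$\Pr(Z_j\le z)=\Phi(z)+O(n_j^{-1/2}),\qquad \Pr(Z_j=z)\le\frac{2\varphi(z)+O(n_j^{-1/2})}{\sqrt{n_j}}. \tag{3}$$
Define $\tau$ by $\Phi(\tau)^m=1/2$. Then $1-\Phi(\tau)\sim(\ln2)/m$ and $\tau\sim\sqrt{2\ln m}$. Since $\varphi(\tau)\sim\tau(1-\Phi(\tau))$,
$$\varphi(z)=\Theta\big(\sqrt{\ln m}/m\big)\quad\text{uniformly for }|z-\tau|\le2/m. \tag{4}$$

Consider the sets
$$A_\lambda:=\{Z_1\le\tau,\ \dots,\ Z_{m-1}\le\tau,\ Z_m\le\lambda\}.$$
By (3), $\Pr(A_\lambda)=\Phi(\lambda)/(2\Phi(\tau))+O(2^{-m})$. By (4), for large $m$ this is below $1/2$ at $\lambda=\tau-1/m$ and above $1/2$ at $\lambda=\tau+1/m$. Fix the smallest $\lambda$ with $\Pr(A_\lambda)\ge1/2$, so that $|\lambda-\tau|\le1/m$. Remove points with $Z_m=\lambda$ from $A_\lambda$ until its probability is exactly $1/2$. Let $h$ be the indicator of the remaining set.

Put $\tau_j=\tau$ for $j<m$ and $\tau_m=\lambda$, and let $E_j:=\{|Z_j-\tau_j|\le2/\sqrt{n_j}\}$. This event involves at most three values of $Z_j$. Hence (3) and (4) give
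$$\Pr(E_j)\le\kappa/\sqrt{n_j},\qquad \kappa=O\big(\sqrt{\ln m}/m\big).$$

If $x\notin E_m$, then neither $x$ nor any of its neighbors was removed. In that case a flip in block $j$ can change $h(x)$ only if $x\in E_j$. Consequently $\sigma(x)=0$ if $x$ lies in no $E_j$. Otherwise $\sigma(x)\le n_1+\dots+n_J\le2n_J$, where $J$ is the largest index with $x\in E_J$; for $J=m$ this is trivial.

Set $n_0=0$. For $1\le j\le m$ and $2n_{j-1}\le u<2n_j$, we obtain
$$\Pr(\sigma(X)>u)\le\sum_{i\ge j}\Pr(E_i)\le\frac{2\kappa}{\sqrt{n_j}} .$$
Each of these $m$ intervals contributes at most $8\kappa^2$ to the integral, and the integrand vanishes beyond them. The total is at most $8m\kappa^2=O((\ln m)/m)$. ∎

**Theorem 4.** *Let $W$ have output alphabet $\{-1,1\}$, with both crossover probabilities at most $\delta\in(0,1]$. Then*
$$\gamma_{s,k}(W)\le2^{-sk}+C\,\omega(\delta),$$
*where $C$ depends only on $s$ and $k$.*

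*Proof:* Since $\gamma_{s,k}\le1$, we may assume that $\delta$ is small. Take $h$ from Lemma 3 with $m=\lfloor\frac1{12}\log_2(1/\delta)\rfloor$, so that it has $n\le2\delta^{-1/3}$ inputs. On $kn$ coordinates, let $f$ apply $h$ to $k$ disjoint groups $x^{(1)},\dots,x^{(k)}$. Then $f(X)$ is uniform on $\{0,1\}^k$.

Let $\zeta(x):=\Pr(f(Y)\ne f(x)\mid X=x)$. The value of $f$ can change only if a sensitive coordinate is flipped or at least two coordinates are flipped. Therefore
$$\zeta(x)\le\delta\sum_{l=1}^k\sigma(x^{(l)})+(kn\delta)^2. \tag{5}$$
If $\zeta(x)<\min\{t,1-t\}$, then $p_j(x)>t$ holds exactly when $f(x)=j$. Hence
$$|N_j(t)-2^{-k}|\le\Pr\big(\zeta(X)\ge\min\{t,1-t\}\big).$$
By the union bound, the sum of sensitivities in (5) exceeds $u$ with probability at most $k\Pr(\sigma(X^{(1)})>u/k)$. It follows that
$$D_j\le2\int_0^\infty\Pr(\zeta(X)>t)^2\,dt\le2(kn\delta)^2+2k^3\delta\int_0^\infty\Pr(\sigma(X^{(1)})>u)^2\,du .$$
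The first term is $O(\delta^{4/3})$ and the second is $O(\delta(\ln m)/m)$. Both are $O(\omega(\delta))$, and Proposition 2 completes the proof. ∎

### B. Dictator and Majority

For the BSC, a Dictator has efficiency $(1-2\delta)2^{-s}+2\delta$ [3, Theorem 3]. Theorem 4 improves on this when $\delta$ is small. A different construction improves on it at every noise level. A Dictator leaves Alice with two large classes of tied candidates, and Bob can profitably use a rare event to break the ties.

**Theorem 5.** *For all $s>0$ and $0<\delta<1/2$,*
$$\gamma_s(\delta)<(1-2\delta)2^{-s}+2\delta .$$

*Proof:* Let $f(y)=1$ if $y_1=1$ or $y_2=\dots=y_{m+1}=1$, and let $f(y)=0$ otherwise. Put
$$U:=\Pr(Y_2=\dots=Y_{m+1}=1\mid X),\qquad H(v):=\Pr(U>v).$$
Then $U$ is independent of $X_1$, and $U\le(1-\delta)^m$. We have $p=1-\delta+\delta U$ when $X_1=1$, and $p=\delta+(1-\delta)U$ when $X_1=-1$. Take $m$ so large that $(1-\delta)^{m+1}<1-2\delta$. Then
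$$N(t)=\begin{cases}1,&t<\delta,\\[2pt] \frac12+\frac12H\big(\frac{t-\delta}{1-\delta}\big),&\delta\le t<1-\delta,\\[2pt] \frac12H\big(\frac{t-1+\delta}{\delta}\big),&t\ge1-\delta.\end{cases}$$
Substituting in (2) gives
$$R_s(f)=(1-2\delta)2^{-s}+2\delta+\int_0^1\chi(H(v))\,dv,$$
where
$$\chi(y):=(1-\delta)\big[F_s(\tfrac{1+y}2)-2^{-s}\big]+\delta\big[F_s(\tfrac y2)-1\big].$$
The function $\chi$ is bounded, with $\chi(0)=0$ and $\chi'(0)=-(s+1)\delta/2<-\delta/2$. Thus $\chi(y)\le-\delta y/2+Ky^2$ on $[0,1]$, for some $K$ that does not depend on $m$.

Now $\int_0^1H=\mathbb EU=2^{-m}$. With $U'$ an independent copy of $U$,
$$\int_0^1H^2=\mathbb E\min\{U,U'\}\le\big(\mathbb E\sqrt U\big)^2=2^{-m}\Big(\tfrac12+\sqrt{\delta(1-\delta)}\Big)^m=o(2^{-m}).$$
So $\int_0^1\chi(H(v))\,dv<0$ for large $m$. ∎

We shall also need the efficiency of the Majority function $\mathbb 1\{\sum_iy_i>0\}$. For a standard normal $Z$ and $\beta>0$, let
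$$M_s(\beta):=2(s+1)\,\mathbb E\big[\Phi(\beta Z)(1-\Phi(Z))^s\big].$$
The first bound in the next lemma is [3, Theorem 4].

**Lemma 6.** *For $0<\delta<1/2$ and $0<\epsilon<1$, Majority gives*
$$\gamma_s(\delta)\le M_s\Big(\tfrac{1-2\delta}{\sqrt{4\delta(1-\delta)}}\Big),\qquad\gamma_s^{\mathrm e}(\epsilon)\le M_s\Big(\sqrt{\tfrac{1-\epsilon}{\epsilon}}\Big).$$
*Moreover, $M_1(\beta)=1-\frac2\pi\arcsin\frac{\beta}{\sqrt{2+2\beta^2}}$, and $M_s(\beta)\le s^{-\beta^2+o(1)}$ as $s\to\infty$ with $\beta$ fixed.*

*Proof:* The proof is given in Appendix A. ∎

## IV. Lower Bounds on the Guessing Efficiency

### A. An Isoperimetric Bound

We use standard notions from the analysis of Boolean functions [18]. Norms $\|\cdot\|_r$ and inner products of functions on the cube refer to the uniform measure, and $|\cdot|$ is the Euclidean norm of a vector. Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and set
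$$L_ih(x):=\tfrac12\big(h(x)-h(x^{\oplus i})\big),\qquad\mathcal E(h):=\sum_i\|L_ih\|_2^2 .$$
Each $L_i$ is an orthogonal projection in $L^2$ and a contraction in $L^1$.

The noise operator is $T_\rho h(x):=\mathbb Eh(\tilde X)$, where the signs $\tilde X_i$ are independent with means $\rho x_i$. The operators $P_t:=T_{e^{-t}}$ form a self-adjoint semigroup of $L^1$ contractions. They commute with each $L_i$ and satisfy $\frac d{dt}\operatorname{Var}(P_th)=-2\mathcal E(P_th)$.

**Theorem 7** ([15, Theorem 2.2 and Lemma 3.1])**.** *Every nonconstant $h:\{-1,1\}^n\to\mathbb R$ satisfies*
$$\mathcal E(h)\ge\frac12\operatorname{Var}(h)\,\ln\frac{\operatorname{Var}(h)}{\sum_i\|L_ih\|_1^2}.$$

We first derive the form of the Eldan–Gross inequality that we need.

**Lemma 8.** *Let $p:\{-1,1\}^n\to[0,1]$ have variance $V>0$, and let $b:\{-1,1\}^n\to\mathbb R^n$ satisfy $L_ib_i=L_ip$ for every $i$. Put $B:=\mathbb E|b(X)|$ and $I:=\sum_i\|b_i\|_1^2$. Then*
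$$B^2\ge\frac{V^2}2\ln\frac V{2I}.$$

*Proof:* Since $p$ is nonconstant, $B,I>0$. We may assume that $V>2I$. For $0<\rho<1$, one checks on characters that
$$L_iT_\rho p(x)=\frac{\rho x_i}{\sqrt{1-\rho^2}}\ \mathbb E\bigg[p(\tilde X)\,\frac{\tilde X_i-\rho x_i}{\sqrt{1-\rho^2}}\bigg].$$
The variables multiplying $p(\tilde X)$ are centered and orthonormal, and $\operatorname{Var}p(\tilde X)\le1/4$. Bessel's inequality with $\rho=e^{-2t}$ therefore gives
$$\sum_i\big(L_iP_{2t}p(x)\big)^2\le\frac1{4(e^{4t}-1)}\le\frac1{16t}\quad\text{for all }x.$$
Applying the Cauchy–Schwarz inequality at each point,
$$\mathcal E(P_tp)=\sum_i\langle L_ip,L_iP_{2t}p\rangle=\sum_i\langle b_i,L_iP_{2t}p\rangle\le\frac B{4\sqrt t}.$$
Integration yields $\operatorname{Var}(P_tp)\ge V-B\sqrt t$.

Choose $\sqrt t=V/(2B)$ and $h=P_tp$. Then $\operatorname{Var}(h)\ge V/2$ and $\mathcal E(h)\le B^2/(2V)$. Also $\|L_ih\|_1=\|P_tL_ib_i\|_1\le\|b_i\|_1$. Theorem 7 now gives $\frac{B^2}{2V}\ge\frac V4\ln\frac V{2I}$. ∎

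The next lemma is the main step. For the BEC, it bounds both $B$ and $I$ by one quantity, which is in turn controlled by the guessing moment.

**Lemma 9.** *Let $Y$ be the output of a BEC with $0<\epsilon<1$. Let $g$ be $\{0,1\}$-valued, and suppose that $p(x):=\mathbb E[g(Y)\mid X=x]$ is nonconstant. Put $z:=\min\{p,1-p\}$ and*
$$\Lambda:=\int_0^1\Pr(z(X)>t)^2\,dt=\mathbb E\min\{z(X),z(X')\}.$$
*Then $\Lambda>0$, and there is $b$ as in Lemma 8 for which*
$$B^2\le\frac{5\Lambda}{4\epsilon}\ln\frac e\Lambda,\qquad I\le\frac{3\Lambda}\epsilon .$$

*Proof:* Let $\xi_i$ be the indicator that coordinate $i$ is erased, and define
$$b_i(x):=p(x)-\mathbb E[g(Y)\mid X=x,\ \xi_i=1].$$
The subtracted term does not depend on $x_i$, so $L_ib_i=L_ip$. Also $|b_i|\le1$.

For $v\in\mathbb R^n$ let $S_v:=\sum_iv_i(\epsilon-\xi_i)$. Since $\mathbb ES_v=0$,
$$\epsilon\sum_iv_ib_i(x)=\mathbb E[g(Y)S_v\mid X=x]=-\mathbb E[(1-g(Y))S_v\mid X=x].$$
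Applying Hölder's inequality to both expressions gives, for $r>1$,
$$\epsilon\sum_iv_ib_i(x)\le z(x)^{1-1/r}\big(\mathbb E|S_v|^r\big)^{1/r}. \tag{6}$$

*The bound on $B$.* Take $r=2$ and $v=b(x)$ in (6). As $\mathbb ES_v^2\le\epsilon|v|^2$, we get
$$\epsilon|b(x)|^2\le z(x). \tag{7}$$
If $\Lambda$ were zero, then $z$ and $b$ would vanish and $p$ would be constant. Thus $0<\Lambda\le1/2$. Splitting the following integral at $t=\Lambda$, and using Cauchy–Schwarz on $[\Lambda,1]$,
$$\mathbb E\sqrt{z(X)}=\int_0^1\frac{\Pr(z(X)>t)}{2\sqrt t}\,dt\le\sqrt\Lambda+\frac12\sqrt{\Lambda\ln\frac1\Lambda}\le\sqrt{\frac{5\Lambda}4\ln\frac e\Lambda}.$$
Together with (7), this proves the first bound.

*The bound on $I$.* Fix $x,x'$ and take $v_i=\operatorname{sign}(b_i(x))\,|b_i(x')|$. Then $|v_i|\le1$, and $\epsilon|v|^2\le z(x')\le1/2$ by (7). By independence of the erasures,
$$\mathbb ES_v^4\le\epsilon|v|^2+3\big(\epsilon|v|^2\big)^2\le\tfrac52z(x').$$
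So (6) with $r=4$ gives
$$\epsilon\sum_i|b_i(x)|\,|b_i(x')|\le(5/2)^{1/4}\,z(x)^{3/4}z(x')^{1/4}.$$
The left side is symmetric in $x$ and $x'$, so the exponent $3/4$ may be placed on the smaller of $z(x)$ and $z(x')$. Let $z^*$ be the nonincreasing rearrangement of $z$ on $(0,1)$. Averaging over $x$ and $x'$,
$$\epsilon I\le2\,(5/2)^{1/4}\iint_{0<t<u<1}z^*(u)^{3/4}z^*(t)^{1/4}\,dt\,du. \tag{8}$$
By the weighted arithmetic–geometric mean inequality,
$$z^*(u)^{3/4}z^*(t)^{1/4}\le\tfrac34z^*(u)\,(u/t)^{1/2}+\tfrac14z^*(t)\,(t/u)^{3/2}.$$
We have $\int_0^u(u/t)^{1/2}dt=2u$ and $\int_t^\infty(t/u)^{3/2}du=2t$. The double integral in (8) is therefore at most $2\int_0^1uz^*(u)\,du=\Lambda$. Since $2(5/2)^{1/4}<3$, the second bound follows. ∎

**Theorem 10.** *For $0<\epsilon\le1$,*
$$\gamma^{\mathrm e}_{s,k}(\epsilon)\ge2^{-sk}+c\,\omega(\epsilon),$$
*where $c>0$ depends only on $s$ and $k$.*

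*Proof:* The efficiency is nondecreasing in $\epsilon$ and $\omega$ is bounded, so it suffices to treat small $\epsilon$. Put $a=2^{-k}$, $V_0=a(1-a)$ and $c_0=V_0^2/10$. Fix any $n$, any deterministic $f$ and any message $j$, and abbreviate $p_j,N_j,D_j$ to $p,N,D$. By Proposition 2, it is enough to prove that $D>c_0\omega(\epsilon)$ whenever $\epsilon$ is below a threshold depending only on $k$.

Suppose that $D\le c_0\omega(\epsilon)$. By Cauchy–Schwarz, the variance of $p$ satisfies
$$V=\int_0^12tN(t)\,dt-\Big(\int_0^1N(t)\,dt\Big)^2\ge V_0-4\sqrt D=V_0-o(1).$$
Here and below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $n$, $f$ and $j$. In particular $p$ is nonconstant, and Lemma 9 applies to $g=\mathbb 1\{f=j\}$.

For almost every $t<1/2$ we have $\Pr(z(X)>t)=N(t)-N(1-t)$. Hence
$$\Lambda\le2\int_0^{1/2}\big[(N(t)-a)^2+(N(1-t)-a)^2\big]dt=2D\le\Lambda_0:=2c_0\omega(\epsilon).$$
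The function $u\ln(e/u)$ increases on $(0,1]$, so Lemmas 8 and 9 imply
$$\frac{5\Lambda_0}{4\epsilon}\ln\frac e{\Lambda_0}\ge\frac{V^2}2\ln\frac{V\epsilon}{6\Lambda_0}. \tag{9}$$
Let $\ell=\ln(8/\epsilon)$. Then $\Lambda_0/\epsilon=2c_0(\ln\ell)/\ell$ and $\ln(e/\Lambda_0)=(1+o(1))\ell$. The left side of (9) is thus $(V_0^2/4+o(1))\ln\ell$, while the right side is at least $(V_0^2/2-o(1))\ln\ell$. This is a contradiction for small $\epsilon$. ∎

### B. A Bound for High Moments

Borell's reverse hypercontractive inequality (see [16]) states that
$$\|T_\rho f\|_{r'}\ge\|f\|_r$$
for $f\ge0$, $r'<r\le1$ and $0\le\rho\le\sqrt{(1-r)/(1-r')}$. It shows that the Majority bound has the correct exponent in $s$.

**Theorem 11.** *Fix $0<\delta<1/2$ and let $\beta^2=\frac{(1-2\delta)^2}{4\delta(1-\delta)}$. Then $\gamma_s(\delta)=s^{-\beta^2+o(1)}$ as $s\to\infty$.*

*Proof:* The upper bound is in Lemma 6. For the lower bound, let $\rho=1-2\delta$, fix $0<\alpha<\beta^{-2}$, and put $r=1-\rho^2(1+\alpha)\in(0,1)$. Replacing $f$ by $1-f$ if necessary, assume that $\mathbb Ef\ge1/2$.

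Since $p=T_\rho f$, Borell's inequality with $r'=-\alpha$ gives $\mathbb Ep(X)^{-\alpha}\le2^{\alpha/r}$. By Markov's inequality, $1-N(t)\le(2^{1/r}t)^\alpha$. Bernoulli's inequality then gives $N(t)^{s+1}\ge1/2$ for $t\le2^{-1/r}(2s+2)^{-1/\alpha}$. Therefore
$$\gamma_s(\delta)\ge2^{-1-1/r}(2s+2)^{-1/\alpha}.$$
As $\alpha$ may be arbitrarily close to $\beta^{-2}$, the claim follows. ∎

## V. General Binary-Input Channels

Every binary-input channel lies between the two kinds of channel treated above.

*Proof of Theorem 1:* Bob may replace each $Y_i$ by the maximum likelihood estimate of $X_i$. The two crossover probabilities of the resulting channel have average $\delta$, so each is at most $2\delta$. Theorem 4 gives $\gamma_{s,k}(W)\le2^{-sk}+C\omega(2\delta)$.

In the other direction, let $w_0=\min\{w_1,w_{-1}\}$, which has integral $2\delta$. A BEC with erasure probability $2\delta$ can simulate $W$. On an erasure, draw the output from $w_0/(2\delta)$. On an unerased symbol $x$, draw it from $(w_x-w_0)/(1-2\delta)$; this case does not occur if $\delta=1/2$. Proposition 2 and Theorem 10 give $\gamma_{s,k}(W)\ge2^{-sk}+c\,\omega(2\delta)$.

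Finally, $\omega(2\delta)/\omega(\delta)$ lies between two positive absolute constants on $(0,1/2]$. ∎

### A. Binary Erasure Channel

From now on $k=1$ and $0<\epsilon<1$. The *Greedy Dictator* reports the first unerased bit, and tosses a fair coin if there is none. As $n\to\infty$, its $p(X)$ converges to
$$p_\infty=(1-\epsilon)\sum_{i\ge1}\epsilon^{i-1}\,\mathbb 1\{X_i=1\}. \tag{10}$$
Its efficiency $\Gamma_s(\epsilon)$ is given by (2) for this distribution. Conjecture 16 of [3] asserts that $\gamma_s^{\mathrm e}(\epsilon)=\Gamma_s(\epsilon)$ for all $s$ and $\epsilon$. We first prove this at $\epsilon=1/2$, where a single output can serve as an observation of two independent inputs.

**Theorem 12.** *For every $s>0$,*
$$\gamma_s^{\mathrm e}(1/2)=\Gamma_s(1/2)=\frac2{s+2}.$$

*Proof:* At $\epsilon=1/2$ the variable (10) is uniform on $[0,1]$, so (2) gives $\Gamma_s(1/2)=2/(s+2)$.

For the lower bound, fix any deterministic $f$ and let $Y=(X+X')/2$. Both $(X,Y)$ and $(X',Y)$ are distributed as the input and output of the BEC with $\epsilon=1/2$.

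Fix $v\in[0,1]$. Let $\alpha,\alpha':\{-1,1\}^n\to[0,1]$ have mean $v$, with $\alpha$ filling the points in increasing order of $p$ and $\alpha'$ filling them in decreasing order. Thus
$$\mathbb E[\alpha p]=\int_0^vq(u)\,du,\qquad\mathbb E[\alpha'(1-p)]=\int_0^v\big(1-q(1-u)\big)\,du .$$
Whichever value $f(Y)$ takes,
$$\alpha(X)\alpha'(X')\le\alpha(X)f(Y)+\alpha'(X')\big(1-f(Y)\big).$$
Taking expectations and using the independence of $X$ and $X'$,
$$v^2\le\int_0^v\big[q(u)+1-q(1-u)\big]\,du .$$
Insert $(1-u)^s=\int_u^1s(1-v)^{s-1}dv$ in (2) and exchange the integrals. This gives
$$R_s(f)\ge s(s+1)\int_0^1v^2(1-v)^{s-1}\,dv=\frac2{s+2}. \qquad ∎$$

**Theorem 13.** *The strict inequality $\gamma_s^{\mathrm e}(\epsilon)<\Gamma_s(\epsilon)$ holds in each of the following cases:*

1. *$s>0$ is arbitrary and $\epsilon$ is sufficiently small, depending on $s$;*
2. *$0<\epsilon<1/2$ and $s$ is sufficiently large, depending on $\epsilon$;*
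3. *$1/2<\epsilon<1$ and $s=1$.*

*Consequently, for $0<\epsilon<1$, the Greedy Dictator is optimal for all $s>0$ if and only if $\epsilon=1/2$.*

*Proof:* Let $N$ and $q$ refer to (10). Unless $X_1=\dots=X_m=-1$, we have $p_\infty\ge(1-\epsilon)\epsilon^{m-1}$. Hence
$$N(t)\ge1-2^{-m}\quad\text{for }t<(1-\epsilon)\epsilon^{m-1}. \tag{11}$$

*Case 1.* The function $F_s$ has minimum $2^{-s}$ at $1/2$ and is strictly increasing on $[1/2,1]$. By (11) with $m=2$,
$$\Gamma_s(\epsilon)-2^{-s}\ge\big(F_s(3/4)-2^{-s}\big)\,\epsilon(1-\epsilon).$$
Theorem 1, on the other hand, gives $\gamma_s^{\mathrm e}(\epsilon)-2^{-s}=o(\epsilon)$.

*Case 2.* Take $m=1+\lceil\log_2(s+1)\rceil$. Then $N(t)^{s+1}\ge1/2$ on the interval in (11), so
$$\Gamma_s(\epsilon)\ge\tfrac12\,\epsilon(1-\epsilon)\,(s+1)^{-\log_2(1/\epsilon)}.$$
Lemma 6 gives $\gamma_s^{\mathrm e}(\epsilon)\le s^{-(1/\epsilon-1)+o(1)}$. This is smaller for large $s$, because $y-1>\log_2y$ for $y>2$.

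*Case 3.* Define $\theta\in(0,\pi/6)$ by $\sin^2\theta=(1-\epsilon)/2$. Lemma 6 gives $\gamma_1^{\mathrm e}(\epsilon)\le1-2\theta/\pi$. The variable (10) has mean $1/2$ and variance $\frac{1-\epsilon}{4(1+\epsilon)}=\frac14\tan^2\theta$. By (2) and Cauchy–Schwarz,
$$\Gamma_1(\epsilon)=1-2\int_0^1\big(q(u)-\tfrac12\big)(2u-1)\,du\ge1-\frac{\tan\theta}{\sqrt3}.$$
The functions $\tan\theta/\sqrt3$ and $2\theta/\pi$ agree at $0$ and $\pi/6$. The first is strictly convex, so it is strictly smaller in between. Thus $\Gamma_1(\epsilon)>1-2\theta/\pi$.

The last assertion follows from Cases 2 and 3 together with Theorem 12. ∎

## Appendix A: Proofs

*Proof of Proposition 2:* On receiving $j$, Alice guesses in decreasing order of $p_j$. The points with $p_j(x)>t$ therefore occupy the first $2^nN_j(t)$ places in her list, and
$$G_s(X\mid f(Y))=2^{-n}\sum_j\int_0^1\sum_{i=1}^{2^nN_j(t)}i^s\,dt .$$
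For every integer $m\ge0$ we have $0\le\sum_{i=1}^mi^s-\frac{m^{s+1}}{s+1}\le m^s$. Applying this also to $G_s(X)=2^{-n}\sum_{i\le2^n}i^s$, and using $R_s(f)\le1$, we get
$$\frac{G_s(X\mid f(Y))}{G_s(X)}=R_s(f)+O(2^{-n}),$$
with a constant depending only on $s$ and $k$. Adding a coordinate that $f$ ignores leaves $R_s(f)$ unchanged. So $\inf_fR_s(f)$ is nonincreasing in $n$, and its limit is (1). Revealing Bob's random seed to Alice cannot increase her guessing moment, so randomization does not lower (1). This proves the first claim.

For the second claim, put $a=2^{-k}$ and
$$\psi(u):=u^{s+1}-a^{s+1}-(s+1)a^s(u-a).$$
Since $\sum_j\int_0^1N_j=\sum_j\mathbb Ep_j=1=2^ka$,
$$R_s(f)-2^{-sk}=\sum_j\int_0^1\psi(N_j(t))\,dt .$$
By strict convexity and $\psi''(a)>0$, the ratio $\psi(u)/(u-a)^2$ extends to a positive continuous function on $[0,1]$. Its minimum and maximum are the required constants.

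For the third claim, $N_0(t)=1-N(1-t)$ for almost every $t$, which gives the first equality in (2). The set $\{u:q(u)>t\}$ is the interval $(1-N(t),1)$ up to endpoints, so
$$\int_0^1N(t)^{s+1}dt=(s+1)\int_0^1q(u)(1-u)^s\,du .$$
Adding the same identity for $1-p$, whose quantile function is $1-q(1-u)$ almost everywhere, gives the second equality. ∎

*Proof of Lemma 6:* Given $X=x$, the sum $\sum_iY_i$ has independent bounded terms. For the BSC it has mean $(1-2\delta)\sum_ix_i$ and variance $4n\delta(1-\delta)$. For the BEC it has mean $(1-\epsilon)\sum_ix_i$ and variance $n\epsilon(1-\epsilon)$. Let $\beta$ be the corresponding argument of $M_s$ in the lemma. The Berry–Esseen theorem gives
$$p(x)=\Phi\Big(\beta\,n^{-1/2}\sum_ix_i\Big)+O(n^{-1/2})$$
uniformly in $x$. Hence $p(X)$ converges in distribution to $\Phi(\beta Z)$. The quantile function of this limit is $q(u)=\Phi(\beta\Phi^{-1}(u))=1-q(1-u)$, so (2) converges to $M_s(\beta)$.

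Let $Z_1,Z_2$ be further independent standard normal variables. Then
$$M_1(\beta)=4\Pr(Z_1-\beta Z\le0,\ Z_2+Z\le0).$$
These two Gaussian variables have correlation $r=-\beta/\sqrt{2+2\beta^2}$. The quadrant probability is $\frac14+\frac1{2\pi}\arcsin r$, which gives the formula for $M_1$.

Finally, $\ln\Phi(-y)\sim-y^2/2$ implies $q(u)=u^{\beta^2+o(1)}$ as $u\to0$. For each $0<\alpha<\beta^2$ there is thus a constant $K$ with $q(u)\le Ku^\alpha$ on $(0,1)$. As $s\to\infty$,
$$M_s(\beta)\le2(s+1)K\int_0^\infty u^\alpha e^{-su}\,du=O(s^{-\alpha}). \qquad ∎$$

## References

[1] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, p. 204, 1994.

[2] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, pp. 99–105, 1996.

[3] N. Weinberger and O. Shayevitz, "Guessing with a bit of help," arXiv:1805.09051, 2018.

[4] N. Weinberger and O. Shayevitz, "Guessing with a bit of help," *Entropy*, vol. 22, no. 1, art. 39, 2020.

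[5] R. Graczyk and A. Lapidoth, "Variations on the guessing problem," in *Proc. IEEE ISIT*, 2018.

[6] T. A. Courtade and G. R. Kumar, "Which Boolean functions maximize mutual information on noisy inputs?" *IEEE Trans. Inf. Theory*, vol. 60, pp. 4515–4525, 2014.

[7] V. K. Ky and T. Tran, "Dictators are most informative," arXiv:2609.24184, 2026.

[8] Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff, "A proof of the most informative Boolean function conjecture," arXiv:2609.24931, 2026.

[9] H. Mahdavifar and A. Beirami, "The most informative bit and beyond: A proof of the Courtade–Kumar conjecture and multibit extensions," arXiv:2609.26444, 2026.

[10] P. Durcik, P. Ivanisvili, J. Roos, and X. Xie, "Sharp isoperimetric inequalities on the Hamming cube II: The critical exponent," arXiv:2602.20462, 2026.

[11] N. Keller, E. Mossel, and A. Sen, "Geometric influences," *Ann. Probab.*, vol. 40, 2012.

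[12] R. Eldan and R. Gross, "Concentration on the Boolean hypercube via pathwise stochastic analysis," *Invent. Math.*, vol. 230, 2022.

[13] P. Ivanisvili and H. Zhang, "On the Eldan–Gross inequality," arXiv:2407.17864, 2024.

[14] R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer, "Isoperimetric inequalities made simpler," arXiv:2204.06686, 2022.

[15] D. Falik and A. Samorodnitsky, "Edge-isoperimetric inequalities and influences," *Combin. Probab. Comput.*, vol. 16, pp. 693–712, 2007. Numbering as in arXiv:math/0512636.

[16] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, 2006.

[17] R. O'Donnell and J. Wright, "A new point of NP-hardness for Unique Games," in *Proc. ACM STOC*, 2012.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
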